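# Tight Streaming Bounds for Degree-Dominating Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

A degree-dominating (DD) order of an $n$-vertex graph is obtained by repeatedly deleting a vertex of maximum degree. Computing an approximate DD order is the bottleneck of recent streaming algorithms for graphlet sampling, where the best known tradeoff is $O(1/c)$ passes with $\tilde O(n^{1+c})$ memory. We determine the optimal tradeoff. Let $L_1,L_2,\ldots=2,3,6,9,18,27,\ldots$, where $L_{p+2}=3L_p$. We give a $p$-pass algorithm that computes a $(1-\epsilon)$-approximate order with memory $n^{1+1/(L_p-1)}\,\mathrm{poly}(\epsilon^{-1}\log n)$. We also prove that memory $n^{1+1/(L_p-1)-O(\epsilon)}$ is necessary for every fixed $p$. With $\tilde O(n)$ memory, $\Theta(\log\log n)$ passes are necessary and sufficient for every constant approximation ratio, whereas an exact order takes $\tilde\Omega(n)$ passes.

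## 1 Introduction

Deleting a vertex of maximum degree, over and over, is a basic greedy procedure on graphs. It is the textbook heuristic for vertex cover. The resulting *degree-dominating order* is also what lets the algorithm of Bressan [Bre23] draw uniform random $k$-graphlets, that is, connected induced $k$-vertex subgraphs. For this purpose a *$\vartheta$-DD order* suffices, in which each deleted vertex has at least $\vartheta$ times the current maximum degree.

In main memory such an order takes linear time to compute. In a stream it is much harder, because each deletion changes the degrees on which the next one depends. Bourreau, Bressan, Chan, Kuang and Sozio [BBC+24] obtained an approximate order in $O(\log n)$ passes with $O(n\log n)$ words, and built their streaming graphlet sampler on it. Bressan, Chan, Kuang and Sozio [BCKS26] identified this step as the bottleneck and gave an $O(1/c)$-pass algorithm with memory $\tilde O(n^{1+c})$. They left open whether $O(\log\log n)$ passes, or even $O(1)$, are possible with near-linear memory. The known lower bound for $p$ passes is $\Omega(n/p)$ bits [BBC+24], which is less than the size of the output.

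This paper shows that with $\tilde O(n)$ memory the answer is $\Theta(\log\log n)$. It also finds the memory exponent for each fixed number of passes.

### 1.1 Contributions

Define $L_0=1$, $L_1=2$, and $L_{p+2}=3L_p$.

**An algorithm with exponentially fewer passes.**

**Theorem 1.1.** *For every $p\ge1$ and $\epsilon\in(0,1)$, a $(1-\epsilon)$-DD order of $G=(V,E)$ can be computed with high probability in $p$ passes using*
$$M=n^{1+1/(L_p-1)}\,(\epsilon^{-1}\log n)^{O(1)}$$
*words and $(|E|+M)(\epsilon^{-1}\log n)^{O(1)}$ time. The hidden constants do not depend on $p$.*

For constant $\epsilon$, memory $\tilde O(n^{1+c})$ therefore allows $2\log_3(1/c)+O(1)$ passes, and memory $\tilde O(n)$ allows $2\log_3\log n+O(1)$ passes. Given a $2/3$-DD order, the graphlet sampler of [BBC+24, Lemma 3.3 and Theorem 3.4] finishes its preprocessing with one more pass and $O(kn)$ words. Its preprocessing thus inherits these bounds.

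**A matching lower bound for every number of passes.**

**Theorem 1.2.** *There is an absolute constant $C$ such that, for every fixed $p\geq 1$ and $\epsilon\in(0,1/50]$ and all large $n$, any $p$-pass algorithm for $(1-\epsilon)$-DD orders needs $n^{1+1/(L_p-1)-C\epsilon}$ bits.*

If $\epsilon\to0$ and $\epsilon\ge n^{-o(1)}$, the two theorems show that the optimal memory is $n^{1+1/(L_p-1)\pm o(1)}$.

| passes | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| exponent of $n$ | $2$ | $3/2$ | $6/5$ | $9/8$ | $18/17$ | $27/26$ |

**The semi-streaming pass complexity.** A coarse approximation does not make constantly many passes possible.

**Theorem 1.3.** *For all $p\geq 1$ and $\vartheta\in(0,1]$, any $p$-pass algorithm for $\vartheta$-DD orders needs*
$$n^{1+1/(2^p-1)}\,(\vartheta/2)^{O(p)}\,2^{-O(\sqrt{\log n})}$$
*bits. Together with Theorem 1.1, this shows that for every constant $\vartheta\in(0,1)$ the optimal number of passes with $\tilde O(n)$ memory is $\Theta(\log\log n)$.*

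**Exact orders.** It is suggested in [BBC+24] that the exact order is inherently sequential. Indeed, with $\tilde O(n)$ memory, one pass per vertex is optimal up to logarithmic factors.

**Theorem 1.4.** *Any $p$-pass algorithm for $1$-DD orders needs $\Omega(n^2/p)$ bits.*

Our lower bounds concern the order itself. They do not constrain graphlet samplers that avoid computing it.

### 1.2 Related Work

The closest works are [BBC+24] and [BCKS26]. We take deletion in random classes from the first, and degree estimation by sampling from the second, although we sample vertices instead of edges. Running a greedy process on a vertex sample goes back to the maximal independent set (MIS) algorithm of [ACG+15] and to round compression [CLM+18]. The streaming method of [ACG+15] spends one pass on the sample and another on updating the remaining vertices. Our algorithm overlaps the two.

Lower bounds of $\Omega(\log\log n)$ passes are known for MIS [AKNS24] and for approximate matching in streams with deletions [ABK+25]. The instances for Theorem 1.3 adapt the hierarchical embeddings of [AKNS24] and give the same exponent.

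Theorem 1.2 goes beyond that exponent. It hides pointers in set-intersection instances, an idea from [ACK19] that was applied to exact core computations in [AGL+24]. It also evaluates circuits by vertex deletion, as P-completeness proofs do for exact deletion rules [Gre89]. Here the circuits must tolerate approximation, and they serve to copy a hidden value to polynomially many places. The information-theoretic part builds on the Hellinger method of [BJKS04] and on pointer-chasing arguments [NW93, Yeh20].

## 2 Preliminaries

For $v\in V$ and $A\subseteq V$, let $d(v|A)$ be the number of neighbors of $v$ in $A$, and let $\Delta(A)$ be the maximum degree of $G[A]$. Given an order $\prec$, we write $G(v)$ both for $\{u:u\succeq v\}$ and for the subgraph it induces. We write $R\prec Q$ if all of $R$ precedes all of $Q$. To *join* two sets is to add all edges between them.

**Definition 2.1** ([BBC+24])**.** An order is *$\vartheta$-DD* if $d(v|G(v))\ge\vartheta\,\Delta(G(v))$ whenever $d(v|G(v))>1$.

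Our algorithm satisfies this inequality at all vertices. Our lower bounds allow the exemption.

**Computational model.** Each pass presents the edges of a simple graph in an arbitrary order that is independent of the algorithm's coins. A word has $O(\log n)$ bits. High probability means $1-n^{-c}$ for any desired constant $c$. The lower bounds apply to randomized algorithms that succeed with probability $2/3$ and produce their output after the last pass.

**Induced matchings.** We use the classical Ruzsa–Szemerédi graphs.

**Fact 2.2** ([RS78, Beh46])**.** *For every $m\ge1$ there is a bipartite graph with $m$ vertices per side whose edges are partitioned into $t$ induced matchings of size $q$, where $m2^{-O(\sqrt{\log m})}\le t,q\le m$.*

By discarding matchings we take $t$ to be a power of two.

## 3 A Streaming Algorithm for DD Orders

We first describe a random process that has full access to $G$, and then simulate it in $p$ passes. The proofs are in Appendix A.

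Let $\gamma=\epsilon/5$ and $K=C_0\gamma^{-2}\ln n$ for a large constant $C_0$. We may assume $K<n$, since otherwise we can store $G$. We may also assume $p\le\log n$, since more passes improve the claimed bound only by a constant. Set
$$b=(n/K)^{1/(L_p-1)},\qquad z_j=b^{L_{p-j}-1}\quad(0\le j\le p).$$
Then $z_0=n/K$ and $z_p=1$. From $L_{i+1}\le2L_i$ and $L_{i+2}=3L_i$ we get
$$z_j\le b\,z_{j+1}^2,\qquad z_{j-1}=b^2z_{j+1}^3.\tag{1}$$

### 3.1 Peeling with Sampled Witnesses

**Algorithm 1** (WITNESS-PEEL)

```
A ← V
for τ = n, (1−γ)n, (1−γ)²n, ... while τ > K·z_{p−1}:            (a round)
    put each vertex in one of ⌈1/γ⌉ classes, uniformly and independently
    for each class C:                                            (a step)
        U ← each vertex of V independently with probability K/τ
        W ← U ∩ A                                                (witnesses)
        delete from A, in any order, all v ∈ A ∩ C with d(v|W) ≥ (1−2γ)K
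delete the rest of A by the exact maximum-degree rule
return the order of deletion
```

Let $\tau_t,U_t,W_t$ be the values used in step $t$, and let $A_t$ be the set $A$ at the start of that step. There are at most $K-1$ steps.

For $1\le j<p$, *epoch $j$* consists of the steps with $Kz_j<\tau_t\le Kz_{j-1}$. Let $V_j$ be the set $A$ after epoch $j$, with $V_0=V$.

**Lemma 3.1.** *With high probability, Algorithm 1 returns a $(1-\epsilon)$-DD order, $\Delta(A_t)\le\tau_t$ for all $t$, and $\Delta(V_j)\le Kz_j$ for all $j<p$.*

### 3.2 Simulating One Epoch per Pass

All classes and samples are drawn in advance. For $0\le j<p$, draw a further independent sample $Y_j\subseteq V$ at rate $1/z_j$. Define
$$X_j=Y_j\cup\bigcup_{t\text{ in epoch }j}U_t\quad(1\le j<p),\qquad X_p=V.$$
Vertices belong to $X_j$ independently, each with probability at most $K/z_j$.

**Intuition.** The graph $G[X_j\cap V_{j-1}]$ determines the witnesses of epoch $j$, so we would like to store it in pass $j$. But $V_{j-1}$ becomes known only at the end of that pass. We therefore prepare, one pass earlier, a set of *candidates* $B_j$ with
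$$X_j\cap V_{j-1}\subseteq B_j\subseteq X_j.\tag{2}$$
To prepare it, each vertex records its potential witnesses in short lists. We ignore a potential witness once its degree shows that it was deleted in an earlier epoch. Some lists still overflow, but the vertices affected span few edges.

**Algorithm 2** (PIPELINED-DD). Set $B_1=X_1$. During pass $j=1,\dots,p$, do the following.

1. If $j\ge2$, count $d(v|W_t)$ for all $v\in V$ and all steps $t$ of epoch $j-1$.
2. Store $G[B_j]$.
3. If $j<p$, *flag* a vertex once more than $2K$ of its edges to $Y_{j-1}\cap V_{j-1}$ have been read in this pass. For each $v\in X_{j+1}$ and each step $t$ of epoch $j$, keep a list of capacity $\lceil Kbz_{j+1}\rceil$. When an edge $uv$ arrives and $u\in U_t$ is unflagged, offer $u$ to list $(v,t)$. A list *overflows* if the offers exceed its capacity.

After the pass, do the following.

4. If $j\ge2$, replay epoch $j-1$ from the counters. This gives its deletions and the set $V_{j-1}$.
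5. If $j=p$, apply the exact rule to $G[V_{p-1}]$ and stop. Otherwise run epoch $j$ on $G[X_j\cap V_{j-1}]$. This gives its witnesses and the set $Y_j\cap V_j$.
6. For each $v\in X_{j+1}\cap V_{j-1}$, replay epoch $j$ for $v$ from its lists, stopping just before the first step whose list overflowed. Put $v$ in $B_{j+1}$ unless the replay deletes it.

**Lemma 3.2.** *With high probability, Algorithm 2 reproduces Algorithm 1 and uses $O(K^4nb)$ words.*

The algorithm spends $K^{O(1)}$ time per edge read and per word stored, and it aborts if it exceeds its memory bound. Lemmas 3.1 and 3.2 thus prove Theorem 1.1.

## 4 Space Lower Bounds

### 4.1 Forcing Deletions and Chasing Pointers

The lemmas of this subsection are proved in Appendix B. The first removes the exemption in Definition 2.1. Call an order *$\vartheta$-greedy* if
$$d(v|G(v))+2\ge\vartheta\,(\Delta(G(v))+2)\quad\text{for every }v.$$

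**Lemma 4.1.** *Attach a private triangle to each vertex of $G$, using two new vertices. Every $\vartheta$-DD order of the new graph restricts to a $\vartheta$-greedy order of $G$.*

It therefore suffices to prove lower bounds for greedy orders, at the price of tripling the number of vertices. We control these orders as follows.

**Lemma 4.2 (Forcing).** *Let $\prec$ be $\vartheta$-greedy and let $R\prec Q$. Suppose each vertex of $Q$ has fewer than $\vartheta d-2$ neighbors outside $R$. Then every vertex with at least $d$ neighbors in $Q$ precedes all of $Q$.*

**Layered inputs.** A hard input consists of independent *layers* $0,\dots,p$. Each layer has a set of *cells*, which hold independent uniform values from the layer's alphabet. The values in layer $p$ are bits. There are two kinds of layers.

- A *plain* layer contributes one segment of the stream, which is a function of its values. Its *cost* is $1$.
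- In a *hidden* layer, each value is a pair of pointers in $[w]$. A pointer $a$ is encoded by vectors $x,y\in\{0,1\}^w$ with $x_a=y_a=1$. The other coordinate pairs are independently $(0,0),(1,0),(0,1)$ with probabilities $\frac12,\frac14,\frac14$. The layer contributes two segments, one a function of all the vectors $x$ and one of all the vectors $y$. These functions must yield a legal stream for arbitrary binary vectors. The cost is $w$.

Every pass presents the layers in the order $p,p-1,\dots,0$. Edges that do not depend on the input may be put in any fixed segment.

A *chase* is a random sequence of cells $c_0,\dots,c_p$, one in each layer. The cell $c_0$ is fixed, and $c_j$ is drawn from a distribution that depends only on $c_{j-1}$ and its value. Let $c'_j$ be drawn in the same way, but with the value of $c_{j-1}$ replaced by a fresh uniform one. Layer $j\geq 1$ has *spread* $N$ if, for every fixed input, $c'_j$ equals each cell with probability at most $1/N$.

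**Lemma 4.3 (Chasing).** *Suppose spread times cost is at least $S$ in each of the layers $1,\dots,p$. If the value of $c_p$ can be recovered with probability $2/3$ from $c_p$ and the output of a $p$-pass algorithm, then the algorithm uses $\Omega(S/p^4)$ bits.*

### 4.2 Instances for Every Approximation Ratio

For a real $b\ge1$ and $1\le j\le p$, let $H_j$ be the graph of Fact 2.2 with $m_j=\lfloor b^{2^{p-j}}\rfloor$ and parameters $t_j,q_j$. Let $H_{p+1}$ consist of two disjoint edges, regarded as two matchings, so that $m_{p+1}=2$.

We define random bipartite graphs $I_j$ with $n_j$ vertices per side. The graph $I_{p+2}$ has one vertex per side and no edge. For $j\le p+1$, build $I_j$ as follows.

1. Replace each vertex of $H_j$ by a block of $n_{j+1}$ vertices.
2. For each edge of $H_j$, put an independent copy of $I_{j+1}$ between its two blocks.
3. Choose a uniform matching of $H_j$, called the *selector*.
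4. Add $\lceil4m_jn_{j+1}/\vartheta\rceil$ *ballast* vertices to each side. Join each block not covered by the selector to the opposite ballast.

The uncovered blocks must be deleted first, and this isolates the selected copies of $I_{j+1}$. Appendix C derives Theorem 1.3 from this observation.

### 4.3 Instances with the Optimal Exponent

**Intuition.** Each stage below costs two passes. One pass reveals an induced matching, which determines the set-intersection instances that matter. The next pass solves them, and so selects one entry in each of many tables. These entries involve only a polynomially small fraction of the vertices, too few to carry another hard stage. We therefore feed each entry to a circuit that copies it and uses it to select a matching in a fresh, large part of the graph. Each level of the circuit lowers the degrees by a factor $1-2\epsilon$, so the total loss is only $n^{O(\epsilon)}$.

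**Parameters.** Fix $p$ and $\epsilon\le1/50$. Put $\lambda=1-2\epsilon$ and $r=\lceil p/2\rceil$, and let the integer $b$ tend to infinity. Set $w_0=1$, and for $1\le j\le r$ set
$$w_j=b^{3^{r-j}},\qquad m_j=w_j,\quad\text{except that } m_1=1\text{ when $p$ is odd}.$$
Now let $H_j$ be the graph of Fact 2.2 with parameters $m_j,t_j,q_j$. Put $t_{r+1}=2$ and $\ell_j=\log_2t_{j+1}$. For $j<r$, identify the matchings of $H_{j+1}$ with $\{0,1\}^{\ell_j}$.

Stage $j$ has a base degree $d_0=d_0^{(j)}$, fixed in (3) below. Within a stage we write $d_i=\lambda^id_0$ and $s_i=6\epsilon d_i$. All sizes and degrees are rounded up to integers.

**Units.** A *stage-$j$ unit* starts from $w_{j-1}$ disjoint copies of $H_j$. Each right vertex becomes a *grid* and each left vertex becomes a *pad*. Grids and pads are called *nodes*.

- A grid has $w_j$ *rows* and $w_j$ *columns*, all vertex-disjoint. A row is a block of $\ell_jd_0$ vertices. A column consists of $2\ell_j$ blocks of $s_0$ vertices, one for each literal on $\ell_j$ Boolean variables. Let $g_j$ be the number of vertices in a grid.
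- For each row $a$ and column $a'$, the grid has a uniform *entry* in $\{0,1\}^{\ell_j}$. Join row $a$ to the blocks of column $a'$ whose literals are true under this entry.
- A pad consists of two halves of $3g_j$ vertices each.
- Each edge between a pad and a grid carries a hidden row pointer and a hidden column pointer. If $x,y$ encode the row pointer, join row $a$ to the first half of the pad when $x_a=0$, and to the second half when $y_a=0$. Do the same for the columns.

Let $D_j=10m_jg_j/\epsilon$.

**Circuits.** If $j<r$, each grid has its own *child*, which is a stage-$(j+1)$ unit, and its own circuit. The child has $w_j$ nodes for each vertex of $H_{j+1}$. Divide these nodes into *bundles* of $m_{j+1}$, which gives $2w_j$ bundles in total.

The circuit has levels $0,\dots,h$, and level $0$ consists of the literals of a string $\sigma\in\{0,1\}^{\ell_j}$. Every other gate is a NOR of one or two gates from the preceding level. Fan-outs are at most two. Level $h$ has $\lceil1/\epsilon\rceil$ outputs for each bundle, and these are true exactly when matching $\sigma$ covers the bundle's vertex of $H_{j+1}$. Appendix D gives such a circuit with $h=O(\log w_j)$ and $\tilde O(w_j)$ gates.

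We embed the circuit in the graph as follows.

- A gate of level $i\ge1$ is a block of $s_i$ vertices, joined to the blocks of its inputs. A level-$1$ gate is joined to its input literals in *every* column of the grid.
- Each bundle is joined to a fixed set of $D_{j+1}$ vertices taken from its output gates.
- Each gate of level $i\ge1$ has $d_i$ private ballast vertices. Each vertex of the gate is joined to just enough of them to have degree $d_i$. At level $1$, this count includes only one column.

The base degrees are defined from the last stage upward:
$$d_0^{(r)}=\log b,\qquad d_0^{(j)}=\lambda^{-h-2}D_{j+1}\quad(j<r).\tag{3}$$
Thus $D_{j+1}=\lambda^2d_h$. The embedding is possible because the outputs of a bundle contain at least $6d_h$ vertices, and a level-$i$ vertex has at most $25\epsilon d_i+O(1)\le d_i$ counted neighbors before ballast is added.

**The instance.** Take one stage-$1$ unit with all its descendants. Choose a uniform matching of $H_1$, the *top selector*, and join all nodes that it does not cover to $D_1$ new ballast vertices.

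The chase starts at the top selector. From a selector for a unit, it moves to a uniform edge of that matching, taken over all copies of $H_j$ in the unit. From an edge with pointers $(a,a')$, it moves to entry $(a,a')$ of the edge's grid. If $j<r$, this entry is the selector for the grid's child. If $j=r$, the entry is a bit and the chase ends.

**Lemma 4.4.** *For large $b$, every $(1-\epsilon)$-greedy order has the following property for every chase. In the column of the final entry, the block of the true literal precedes the block of the false literal.*

Appendix D proves this lemma and Theorem 1.2. Theorem 1.4 is a direct reduction from set disjointness, given in Appendix E.

## 5 Conclusion and Future Work

Approximate DD orders take $\Theta(\log\log n)$ semi-streaming passes, and their $p$-pass memory exponent tends to $1+1/(L_p-1)$ as the ratio tends to one. For a fixed coarse ratio, our results place the exponent between $1+1/(2^p-1)$ and $1+1/(L_p-1)$. The circuits need a ratio close to one, so the exponent may depend on the ratio. We have not optimized the polylogarithmic factors in Theorem 1.1, and reducing them would be the first step toward a practical implementation.

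## A Proofs for Section 3

We use the following Chernoff bound. A sum of independent indicators with mean at most $\mu$ deviates from its mean by more than $\delta\mu$, for $\delta\le1$, with probability at most $2e^{-\delta^2\mu/3}$. In every application $\delta^2\mu=\Omega(C_0\log n)$, so we can take a union bound over polynomially many events.

**Proof of Lemma 3.1.** We show by induction that $\Delta(A)\le\tau$ when a round begins. This holds for $\tau=n$. Given the bound for a round, the following hold with high probability.

- Each vertex of $A$ has at most $2\gamma\tau$ neighbors in $A$ within any one class.
- In each step $t$ of the round, every $v\in A_t$ satisfies $\left|\frac{\tau}{K}d(v|W_t)-d(v|A_t)\right|\le\gamma\tau$. Here we use that $U_t$ is independent of $A_t$.

A vertex deleted in step $t$ therefore has $d(v|A_t)\ge(1-3\gamma)\tau$. At most $2\gamma\tau$ of these neighbors are deleted in the same step, so
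$$d(v|G(v))\ge(1-5\gamma)\tau\ge(1-\epsilon)\Delta(G(v)).$$
A vertex that survives the step of its own class has degree below $(1-\gamma)\tau$, which completes the induction.

The first value of $\tau$ after epoch $j$ is at most $Kz_j$, so $\Delta(V_j)\le Kz_j$. The last part of the order is exact. ∎

**Proof of Lemma 3.2.** Fix a pass $j<p$.

*Flags.* For $u\in V$, let $F(u)$ consist of the first $\lceil4Kz_{j-1}\rceil$ neighbors of $u$ in $V_{j-1}$, in the order of this pass, or of all of them if there are fewer. The sample $Y_{j-1}$ is independent of $V_{j-1}$. With high probability, the following two statements hold.

- (a) No vertex of $V_{j-1}$ is flagged. Indeed, by Lemma 3.1 it expects at most $K$ neighbors in $Y_{j-1}\cap V_{j-1}$.
- (b) If $u$ is offered to a list of some $v\in V_{j-1}$, then $v\in F(u)$. Indeed, a set $F(u)$ of full size expects at least $4K$ members of $Y_{j-1}$, so $u$ is flagged by the time these edges have been read.

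*Correctness.* Assume that (2) holds for $j$ and that the earlier passes were correct. The counters determine every deletion of epoch $j-1$, so line 4 is correct. By (2), the algorithm then knows $G[X_j\cap V_{j-1}]$.

For a step $t$ of epoch $j$ we have $U_t\subseteq X_j$. Hence $X_j\cap A_t$ determines $W_t$, and the stored graph determines which vertices of $X_j$ are deleted in that step. By induction on $t$, line 5 is correct.

Since $W_t\subseteq V_{j-1}$, statement (a) shows that a list $(v,t)$ that did not overflow contains all neighbors of $v$ in $W_t$. Line 6 therefore discards only vertices that are really deleted, and (2) holds for $j+1$. In the last pass, (2) says that all of $G[V_{p-1}]$ is stored.

*Memory.* Write $X=X_{j+1}$ and $z=z_{j+1}$. The set $X$ is independent of the process through epoch $j$, and its rate is at most $K/z$. With high probability, for all $u\in V$ and all steps $t$ of epoch $j$,
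$$|X|\le\frac{2Kn}{z},\qquad|U_t|\le\frac{2Kn}{\tau_t},\qquad|F(u)\cap X|\le\frac{10K^2z_{j-1}}{z},$$
$$\Delta(A_t\cap X)\le\frac{2K\tau_t}{z},\qquad\Delta(V_j\cap X)\le\frac{2K^2z_j}{z}.$$

Assign to each $v\in B_{j+1}$ a set that contains it. The set is $A_t$ if the replay for $v$ stopped at step $t$, and $V_j$ if the replay finished. These sets are nested. Charge each edge of $G[B_{j+1}]$ to an endpoint whose set is largest. Both endpoints lie in that set, so the last two inequalities bound the charge of each vertex.

By (1), the vertices whose replay finished receive total charge at most
$$\frac{2Kn}{z}\cdot\frac{2K^2z_j}{z}\le4K^3nb.$$

By (b), the step-$t$ lists of the vertices in $X\cap V_{j-1}$ receive at most $\sum_{u\in U_t}|F(u)\cap X|$ offers. An overflow takes more than $Kbz$ offers. By (1) again, the vertices that stopped at step $t$ receive total charge at most
$$\frac{2Kn}{\tau_t}\cdot\frac{10K^2z_{j-1}}{z}\cdot\frac1{Kbz}\cdot\frac{2K\tau_t}{z}=\frac{40K^3n\,z_{j-1}}{bz^3}=40K^3nb.$$

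Summing over the steps, $G[B_{j+1}]$ has $O(K^4nb)$ edges. The first of the two estimates, with $j=0$, also bounds $G[B_1]$. The lists occupy $O(|X|\cdot K\cdot Kbz)=O(K^3nb)$ words, and the counters and random choices occupy $O(Kn)$. ∎

## B Proofs for Section 4.1

**Proof of Lemma 4.1.** Fix a vertex $v$ of $G$ and let $\Delta=\Delta(G(v))$. If $\vartheta(\Delta+2)\le2$ there is nothing to prove.

Otherwise, no new vertex attached to a vertex of $G(v)$ precedes $v$. The first one to do so would have degree exactly $2$ while another vertex had degree at least $\Delta+2$, violating Definition 2.1. So when $v$ is deleted, its degree is $d(v|G(v))+2>1$, and some vertex has degree $\Delta+2$. Definition 2.1 gives the claim. ∎

**Proof of Lemma 4.2.** Let $v$ be the first vertex of $Q$. The set $G(v)$ contains $Q$ and avoids $R$. Hence $\vartheta\Delta(G(v))\le d(v|G(v))+2<\vartheta d$. A vertex with $d$ neighbors in $Q$ therefore cannot belong to $G(v)$. ∎

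For Lemma 4.3, fix the algorithm's coins by averaging, and let $M$ be its memory in bits. The *transcript* lists the memory state after every segment of every pass. It has at most $\Lambda=2p(p+1)M$ bits.

The event that a prefix of the transcript takes a given value is an intersection of conditions, each involving a single segment. We call this the *rectangle property*.

**Lemma B.1.** *Let $\Pi$ be a prefix of the transcript, and consider a layer of cost $\kappa$. Let $e(c)$ be the total variation distance between the uniform law and the law of the value of cell $c$ given $\Pi$. Then $\mathbb E\sum_ce(c)^2\le256\Lambda/\kappa$.*

*Proof.* In a plain layer the values are independent, so their mutual informations with $\Pi$ sum to at most $\Lambda$. Pinsker's inequality gives the claim.

For a hidden layer we use the Hellinger metric, defined by $\mathsf h^2(P,P')=1-\sum_\pi\sqrt{P(\pi)P'(\pi)}$. We need three standard facts [BJKS04]:

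- $\mathsf h^2$ is jointly convex;
- total variation distance is at most $\sqrt2\,\mathsf h$;
- for a uniform bit $B$, we have $I(B;\Pi)\ge\mathsf h^2(P_{\Pi|B=0},P_{\Pi|B=1})$.

A *position* is a pair consisting of a pointer of the layer and a coordinate in $[w]$. For a set $J$ of positions, let $P_J$ be the law of $\Pi$ when the positions in $J$ hold $(1,1)$ and all others follow the background distribution. The other layers keep their usual distribution. We claim that
$$\sum_{f\notin J}\mathsf h^2(P_J,P_{J\cup\{f\}})\le16\Lambda.\tag{4}$$

Generate each position $f\notin J$ by first choosing a uniform side $\omega_f$. The bit on that side is uniform and the other bit is zero. The positions are independent given $\omega$, so
$$\sum_{f\notin J}I(x_f,y_f;\Pi\mid\omega)\le\Lambda.$$

Fix $f$ and the other sides $\omega_{-f}$. Let $P^{uv}$ be the resulting law of $\Pi$ when $(x_f,y_f)=(u,v)$. The two segments are now independent of each other and of the other layers. The rectangle property therefore gives $P^{00}P^{11}=P^{01}P^{10}$ pointwise. Writing $\alpha=\mathsf h(P^{00},P^{10})$ and $\beta=\mathsf h(P^{00},P^{01})$, we obtain
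$$\mathsf h(P^{00},P^{11})=\mathsf h(P^{01},P^{10})\le\alpha+\beta.$$
So $P^{11}$ is within $2(\alpha+\beta)$ of each of the other three laws. By convexity and the third fact,
$$\mathsf h^2(P_J,P_{J\cup\{f\}})\le8\,\mathbb E_{\omega_{-f}}[\alpha^2+\beta^2]\le16\,I(x_f,y_f;\Pi\mid\omega).$$
This proves (4).

Let $Z$ be the random set of positions chosen by the pointers. Obtain $Z^i$ by resampling pointer $i$, and put $\eta_i=\mathbb E\,\mathsf h^2(P_Z,P_{Z^i})$. The pair $(Z,Z^i)$ is exchangeable, so the triangle inequality through $P_{Z\cup Z^i}$ gives $\eta_i\le4\,\mathbb E\,\mathsf h^2(P_Z,P_{Z\cup Z^i})$. By (4), $\sum_i\eta_i\le64\Lambda/w$.

Finally, let cell $c$ have value $\xi$, made of pointers $i$ and $i'$. Then
$$\mathbb E\,e(c)^2\le2\,\mathbb E\,\mathsf h^2(P_{\xi|\Pi},P_\xi)=2\,\mathbb E\,\mathsf h^2(P_{\Pi|\xi},P_\Pi)\le4(\eta_i+\eta_{i'}).$$
The equality holds because both expectations equal $\mathsf h^2(P_{\xi,\Pi},P_\xi\times P_\Pi)$. The last step uses convexity and resamples the two pointers one at a time. Summing over the cells finishes the proof. ∎

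**Proof of Lemma 4.3.** For $1\le j\le p$, let $\Pi_j$ be the transcript up to the end of layer $j$ in pass $j$. Let $\Pi_0$ be empty and let $\Pi_{p+1}$ be the whole transcript.

Layer $j$ is not read between the end of $\Pi_j$ and the end of $\Pi_{j+1}$. By the rectangle property, the layers are independent given $\Pi_{j+1}$, and layer $j$ has the same conditional law given $\Pi_{j+1}$ as given $\Pi_j$.

Let $e_j(\cdot)$ be the distance from Lemma B.1 for layer $j$ and prefix $\Pi_j$. Put $\delta_j=\mathbb E\,e_j(c_j)$, so that $\delta_0=0$.

The cell $c_j$ depends only on the layers below $j$ and on the coins of the chase. Hence, given $\Pi_{j+1}$ and $c_j$, the value of $c_j$ is at distance $e_j(c_j)$ from uniform. The function $e_{j+1}$ is determined by $\Pi_{j+1}$ and takes values in $[0,1]$. Replacing the value of $c_j$ by a uniform one thus gives
$$\delta_{j+1}\le\delta_j+\mathbb E\,e_{j+1}(c'_{j+1}).$$

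Let $N$ be the spread of layer $j+1$. Since the input determines $e_{j+1}$, the Cauchy–Schwarz inequality and Lemma B.1 yield
$$\mathbb E\,e_{j+1}(c'_{j+1})\le\Big(\frac1N\,\mathbb E\sum_ce_{j+1}(c)^2\Big)^{1/2}\le16\sqrt{\Lambda/S}.$$

Therefore $\delta_p\le16p\sqrt{\Lambda/S}$. From $\Pi_{p+1}$ and $c_p$, the final bit can be guessed with probability at most $\frac12+\delta_p$. So $\delta_p\ge\frac16$, and $M=\Omega(S/p^4)$. ∎

## C Proofs for Section 4.2

**Proof of Theorem 1.3.** The input is $I_1$, and all layers are plain. The cells of layer $j$ are the copies of $I_{j+1}$. Their values are their selectors, and the segment of the layer consists of their ballast edges. The chase moves from a copy of $I_j$ to the copy of $I_{j+1}$ on a uniform edge of its selector. Layer $j$ has spread $t_jq_1\cdots q_j$.

Fix a $\vartheta$-greedy order. We claim that each copy on the chase is an induced subgraph and is preceded by the set $R$ of its outside neighbors. This is trivial for $I_1$.

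Suppose it holds for a copy of $I_j$, and let $Q$ consist of the ballast and the covered blocks of this copy. Each vertex of $Q$ has at most $m_jn_{j+1}$ neighbors outside $R$. Each vertex of an uncovered block has at least $4m_jn_{j+1}/\vartheta$ neighbors in $Q$. By Lemma 4.2, the uncovered blocks precede $Q$. Since the selector is an induced matching, the claim follows for the next copy.

For the copy $c_p$ of $I_{p+1}$, the same argument shows that the uncovered blocks precede the covered ones. So the order reveals the value of $c_p$.

We have $n_j\le6m_jn_{j+1}/\vartheta$. Including the triangles of Lemma 4.1, the graph has at most $12(6/\vartheta)^{p+1}b^{2^p-1}$ vertices. Choose $b$ to make this quantity equal to $n$, and pad with isolated vertices. If this gives $b<1$, the claimed bound is trivial.

The numbers $\sqrt{\log m_j}$ sum to $O(\sqrt{\log n})$, so every spread satisfies
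$$t_jq_1\cdots q_j\ge m_j\cdot m_1\cdots m_j\cdot2^{-O(\sqrt{\log n})}\ge b^{2^p}\,2^{-O(p+\sqrt{\log n})}.$$
Lemma 4.3 gives the stated bound. For constant $\vartheta$, this bound exceeds $\tilde O(n)$ unless $p\ge\frac12\log_2\log_2n-O(1)$. ∎

## D Proofs for Section 4.3

**The circuit.** Start with a monotone circuit on the literals. For each matching of $H_{j+1}$, take the AND of the $\ell_j$ literals that describe it. For each vertex of $H_{j+1}$, take the OR over the matchings that cover it. An empty OR is realized as the AND of two opposite literals.

Use binary trees for all fan-ins and fan-outs, including the copying of the outputs. Since $m_{j+1}t_{j+1}\le w_j$, the size is $O(w_j/\epsilon)$. For large $b$, the depth is $O(\log w_j)$ with an absolute constant.

Insert identity gates so that every wire joins consecutive levels and all outputs lie in the last level. This multiplies the size by $O(\log w_j)$. Finally, replace each level by two NOR levels, using
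$$x\wedge y=\mathrm{NOR}(\mathrm{NOR}(x),\mathrm{NOR}(y)),\quad x\vee y=\mathrm{NOR}(\mathrm{NOR}(x,y)),\quad x=\mathrm{NOR}(\mathrm{NOR}(x)).$$

**Degrees.** The part of the graph *below* a grid consists of its gates of levels $1,\dots,h$, their ballast, its child, and everything below the child's grids. The following bounds hold by induction from stage $r$ upward.

- (D1) A vertex in a stage-$j$ node has at most $8m_jg_j\le\epsilon D_j$ neighbors, apart from at most $D_j$ among its parent's outputs or the top ballast.
- (D2) A vertex in the child of a stage-$j$ grid, or further down, has degree at most $(1+\epsilon)D_{j+1}\le\lambda d_h$.
- (D3) A vertex below a stage-$j$ grid has degree at most $g_j+d_0\le2g_j$.

For (D1), a pad is adjacent to at most $m_j$ grids. A grid vertex is adjacent to at most $m_j$ pads, to its own grid, and to at most two gates.

**Proof of Lemma 4.4.** We apply Lemma 4.2 repeatedly with a shrinking set $Q$. Vertices already shown to precede $Q$ are called *gone*, and they form the set $R$. The *residual degree* of a vertex counts its neighbors outside $R$.

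For a threshold $d$, it suffices to bound the residual degrees in $Q$ by $\lambda d$. All thresholds tend to infinity with $b$, so the gap $(1-\epsilon)d-\lambda d=\epsilon d$ absorbs the additive $2$ and all rounding.

Given a selector for a unit, its *live part* consists of the covered nodes and everything below the covered grids. Call the unit *ready* if all outside neighbors of the live part precede the live part. We show that every unit on the chase is ready.

For the top unit, let $Q$ be the live part together with the top ballast. Degrees in $Q$ are at most $\epsilon D_1$, and each vertex of an uncovered node has $D_1$ neighbors in $Q$. So the top unit is ready.

Now take a ready stage-$j$ unit, with the outside neighbors of its live part gone. Suppose the chase picks an edge with pad $P$, grid $\Gamma$ and pointers $(a,a')$. Let $\sigma$ be entry $(a,a')$ of $\Gamma$, and call literals and gates true or false according to $\sigma$. Since the matching is induced, every other node adjacent to $P$ or $\Gamma$ is gone.

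*Step 1: one row and one column remain.* Let $Q$ consist of $P$, row $a$, column $a'$, and everything below $\Gamma$. Row $a$ and column $a'$ have no edges to $P$. With (D3), this shows that residual degrees in $Q$ are at most $2g_j$. Every other row or column of $\Gamma$ is joined to a half of $P$, which has $3g_j$ vertices. So those rows and columns are gone.

*Step 2: the true literals go.* Let $Q$ consist of row $a$, the false literals of column $a'$, and everything below $\Gamma$. The residual degrees in these three parts are at most $\ell_js_0$, $2s_1$ and $d_1$, respectively. All are at most $\lambda\ell_jd_0$. A vertex of a true literal has $\ell_jd_0$ neighbors in row $a$. So the true literals precede $Q$.

If $j=r$, this proves the lemma. Otherwise we regard column $a'$ as level $0$ of the circuit and continue.

*Step 3: the true gates go.* Let $1\le i\le h$, and assume that the true gates of all earlier levels are gone. Let $Q$ consist of:

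- the false gates of levels $i-1$ and $i$;
- all gates of levels greater than $i$;
- the ballast of levels $i$ and greater;
- the child and everything below its grids.

This is a subset of the previous $Q$. A false gate of level $i'$, where $1\le i'\le i$, has a true input, and that input is gone. Its residual degree is therefore at most
$$d_{i'}-s_{i'-1}\le(1-6\epsilon)d_{i'}\le\lambda^3d_{i'}.\tag{5}$$
For $i'\in\{i-1,i\}$ this is at most $\lambda d_i$. The other residual degrees in $Q$ are at most $2s_1$ for false literals (when $i=1$), $d_{i+1}$ for later gates, $s_i$ for ballast, and $\lambda d_h$ for the rest by (D2). These are all at most $\lambda d_i$.

A true gate of level $i$ has only false inputs, so each of its vertices has $d_i$ neighbors in $Q$. Hence the true gates of level $i$ are gone.

*Step 4: the child becomes ready.* Let $Q$ consist of the false outputs and the live part of the child under selector $\sigma$. By (5), false outputs have residual degree at most $\lambda^3d_h=\lambda D_{j+1}$. The outputs attached to covered nodes are true, hence gone. By (D1) and (D3), residual degrees in the live part are then at most $\epsilon D_{j+1}$.

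Each vertex of an uncovered node has $D_{j+1}$ neighbors among the false outputs, so the uncovered nodes are gone. These nodes and the true outputs contain all outside neighbors of the live part. Thus the child is ready. ∎

**Proof of Theorem 1.2.** Let $S=m_1w_1^2=b^{L_p}$. Since $w_j=w_{j+1}^3$, the number of stage-$j$ grids is
$$\prod_{i\le j}w_{i-1}m_i=S/w_j^2.$$

*Size.* We have $g_j=\tilde O(w_jd_0^{(j)})$ and $\lambda^{-h}=w_j^{O(\epsilon)}$. For large $b$, (3) gives
$$d_0^{(j)}\le w_j^{O(\epsilon)}\,w_{j+1}^2\,d_0^{(j+1)}.$$
The numbers $\log w_j$ decrease geometrically and $w_r=b$. Hence $d_0^{(j)}\le w_j^{1+O(\epsilon)}/b$, with an absolute constant in the exponent.

A grid, a pad and a circuit with its ballast together have $\tilde O(w_jd_0^{(j)})$ vertices. So each stage has at most $S^{1+O(\epsilon)}/b$ vertices, and the same bound holds for the top ballast. Including the triangles of Lemma 4.1, the graph has at most $S^{1-1/L_p+C'\epsilon}$ vertices, for an absolute constant $C'$.

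*Layers.* The first layer holds the top selector. Each stage then contributes a hidden layer, whose cells are its pad–grid edges, and a plain layer, whose cells are its grid entries. For even $p$ this makes $2r+1=p+1$ layers. For odd $p$, the graph $H_1$ is a single edge. We then omit the trivial top selector and start the chase at that edge, which leaves $2r=p+1$ layers.

*Spreads.* In stage $i$ the chase chooses uniformly among $w_{i-1}q_i$ edges, and distinct choices lead to distinct grids. Put
$$N_j=\prod_{i\le j}w_{i-1}q_i=S^{1-o(1)}/w_j^2.$$
The hidden layer of stage $j$ has spread $N_jt_j$ and cost $w_j$. Here $t_j=w_j^{1-o(1)}$, except when this layer is layer $0$, where no condition is needed. The plain layer of stage $j$ has spread $N_jw_j^2$. Thus spread times cost is $S^{1-o(1)}$ in each of the layers $1,\dots,p$.

By Lemma 4.4, the order and $c_p$ determine the value of $c_p$. Lemma 4.3 gives $M\ge S^{1-o(1)}$.

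Given $n$, take the largest $b$ with $S^{1-1/L_p+C'\epsilon}\le n$ and pad with isolated vertices. Since $1-1/L_p\ge\frac12$, we obtain
$$M\ge n^{1+1/(L_p-1)-4C'\epsilon-o(1)}.$$
The theorem follows with $C=4C'+1$. ∎

## E Proof of Theorem 1.4

Alice and Bob hold $x,y\in\{0,1\}^{N\times N}$. Deciding whether $x_{vi}=y_{vi}=1$ for some $(v,i)$ takes $\Omega(N^2)$ bits of randomized communication [KS92].

Create $N$ *test* vertices and $20N$ ballast vertices, and join each test vertex to $10N$ of the ballast vertices. For each $i\in[N]$, each player owns an *early* pair and a *late* pair of *clock* vertices with index $i$. Alice joins test vertex $v$ to her late pair if $x_{vi}=1$, and to her early pair otherwise. Bob does the same with $y$.

Put $\beta_i=10N+4(N-i)$. Each player adds ballast edges so that their early clocks of index $i$ have degree $\beta_i+5$ and their late clocks have degree $\beta_i+3$. Ballast vertices have degree at most $9N$, and no two clocks are adjacent.

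Consider a $1$-greedy order, and suppose that exactly the clocks of index below $i$ have been deleted. Every test vertex has degree $\beta_i+4$, so the early clocks of index $i$ go next. Test vertex $v$ then has degree $\beta_i+2(x_{vi}+y_{vi})$, while clocks of larger index have degree at most $\beta_i+1$.

If $x_{vi}=y_{vi}=1$ for some $v$, a test vertex is deleted next. Otherwise the late clocks of index $i$ are deleted next. By induction, all clocks precede all test vertices if and only if $x$ and $y$ are disjoint.

With the triangles of Lemma 4.1, the graph has $O(N)$ vertices. A $p$-pass algorithm with $M$ bits yields a protocol with $O(pM)$ bits. Hence $M=\Omega(n^2/p)$. ∎
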